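# Exact allocation of several resources with concave returns and linear costs by polynomially many single-resource problems

Claude

*Autonomous unpublished manuscript*

Keywords: resource allocation, fractional programming, generalized flows, strongly polynomial algorithms.

The allocation of $J$ resources to $K$ activities is studied for arbitrary non-negative effectiveness and cost coefficients and arbitrary concave, strictly increasing, differentiable returns. Real arithmetic and the exact solution of a problem with one resource are counted as unit operations. It is shown that the return minus a given non-negative multiple of the cost can be maximized exactly by a number of operations polynomial in $J$ and $K$, independently of the data and the return functions.

The bound applies to each step of Dinkelbach's algorithm for the ratio of return to cost. If the unit cost of a resource is the same for all activities, the ratio itself is maximized exactly within such a bound. Both results follow from an algorithm for separable convex minimization over the prices of a network with gains.

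## 1. Introduction

The starting point is the following problem, introduced by Mjelde (1978):

$$RA:\quad \text{Maximize}\quad z=\sum_{k=1}^K r_k\Big(\sum_{j=1}^J\alpha_{jk}x_{jk}\Big)\Big/\Big(\beta_0+\sum_{j,k}\beta_{jk}x_{jk}\Big)$$

subject to $\sum_k x_{jk}\le h_j$ for all $j$ and $x\ge0$. Here $\alpha_{jk},\beta_{jk}\ge0$ and $h_j,\beta_0>0$. Each $r_k$ is concave, strictly increasing and differentiable on $[0,\infty)$, with $r_k(0)=0$. The optimal ratio is $\bar z$.

For $q\ge0$, let $RA(q)$ be the problem of maximizing the numerator minus $q$ times the denominator. Its optimal value $\bar v(q)$ is strictly decreasing and vanishes at $\bar z$; the algorithm of Dinkelbach (1967) solves a sequence of these problems.

Problems with one resource are well understood (Luss and Gupta 1975, Zipkin 1980). Mjelde (1983) therefore proposed to optimize the resources one at a time, and proved convergence in the limit. Einbu (1984) gave a finite method for the maximization of the total return. The question considered here is how many single-resource problems are needed to reach an exact optimum.

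To make the question precise, put $Y_k=\sum_j\alpha_{jk}h_j$ and

$$\varphi_k(t)=\max\{r_k(\xi)-t\xi:\ 0\le\xi\le Y_k\},$$

and consider functions of the form

$$f(t)=ct+\sum_{k\in U}\varphi_k(a_k+b_kt),\qquad b_k>0 .$$

A *single-resource operation* returns one of the following:

- the value and one-sided derivatives of $f$, or of some $r_k$, at a point;
- the set of minimizers of $f$ in an interval;
- the set on which $f$ is at most a given number.

A minimizer of $f$ is the multiplier of the problem of maximizing $\sum_{k\in U}[r_k(\xi_k)-a_k\xi_k]$ subject to $\sum b_k\xi_k=c$ and $0\le\xi_k\le Y_k$. The third item solves Dinkelbach's equation for the same activities. An *operation* is a single-resource operation, a real arithmetic operation or a comparison. Arithmetic alone cannot suffice, even for $J=1$ (Hochbaum 1994).

Theorem 2 states that $RA(q)$ is solved exactly by a number of operations polynomial in $J$ and $K$. Theorem 3 gives the same conclusion for $RA$ when $\beta_{jk}=\beta_j$.

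The closest earlier results are the following.

- Végh (2016) obtained an oracle bound of this kind for convex-cost flows in which all gains equal one.
- For arbitrary gains, Végh (2014) gave an approximation algorithm whose running time depends on the size of the data.
- Strongly polynomial algorithms are known for logarithmic returns without costs (Orlin 2010) and for linear objectives (Dadush et al. 2024).
- For separable quadratic objectives, Cui et al. (2026) gave a bound that depends on the encoding length of the constraint matrix.

Arbitrary gains, costs and concave returns do not appear to have been treated together.

The proposed algorithm halves an error bound by piecewise linear approximation, in the spirit of Hochbaum and Shanthikumar (1990). It then contracts groups of prices that move almost together, and solves the contracted problem to a fixed relative accuracy. This reduces the error to the vicinity of the next of polynomially many critical levels. Measuring ranges over level sets follows Allamigeon et al. (2022), and counting crossings follows Vavasis and Ye (1996).

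## 2. The price problem and two procedures

Consider a network with $N$ nodes and $m$ arcs, and put $n=N+m$. An arc $e=(u,v)$ has a gain $\gamma_e>0$, a cost $c_e$ and, for a price vector $p$, the slack

$$s_e(p)=c_e+p_u-\gamma_ep_v .$$

Every price has finite lower and upper bounds, written as loops with gains $1/2$ and $2$; there are no other loops. Each node has a finite convex function $\varphi_v$, and the single-resource operations are available for these functions. The problem is:

$$PR:\quad\text{Minimize}\quad \Phi(p)=\sum_v\varphi_v(p_v)\quad\text{over}\quad P=\{p:\ s(p)\ge0\}.$$

The set $P$ is assumed non-empty. It is closed under componentwise maxima and minima.

Let $(Ax)_v$ be the net inflow to $v$ of a flow $x$, gains included, so that

$$x\cdot s(p)=c\cdot x-p\cdot Ax. \tag{1}$$

A *demand* of $v$ at the price $t$ is a number $y$ with $-y\in\partial\varphi_v(t)$. Fix an optimal $p^*$ and put $s^*=s(p^*)$. There is a flow $x^*\ge0$ with $x^*\cdot s^*=0$ such that $y^*=Ax^*$ is a vector of demands at $p^*$. Consequently

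$$\Phi(p)-\Phi(p^*)=x^*\cdot s(p)+\sum_vD_v^*(p_v), \tag{2}$$

where $D_v^*(t)=\varphi_v(t)-\varphi_v(p_v^*)+y_v^*(t-p_v^*)\ge0$.

Four tools are used.

*Linear programs.* A linear program with at most two variables per inequality, together with its dual, is solvable in strongly polynomial time (Dadush et al. 2024; 2026, Theorem 1.1). With one extra variable per node, this covers separable piecewise linear convex objectives. All linear programs below are of this type.

*Propagation.* Let $p$ solve a system of inequalities $p_u\ge\gamma p_v-c$ with $\gamma>0$, and let one coordinate be raised. Then $N$ rounds of the updates $p_u\leftarrow\max(p_u,\gamma p_v-c)$ produce the least solution above the altered vector, or show that there is none. Indeed, a cycle that raises a price further has gain above one, because $p$ satisfies its inequality, and so it excludes all higher prices too. Lowering a coordinate is symmetric.

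*Parametric search* (Megiddo 1979). A computation can be run at an unknown parameter value if the sign changes of each compared quantity can be found and compared with that value. The outcome is the value itself, or an interval containing it on which the computation follows one branch.

*Decomposition* (Rockafellar 1969). A signed flow $z$ is a sum of at most $n$ pieces that agree in sign with $z$, and whose net inflows agree in sign with $Az$. Each piece is a circulation, a path, or a *lasso*. A lasso is a cycle of gain different from one, joined by a possibly empty path to the only node with non-zero net inflow.

An arc that is tight throughout $P$ is found by linear programming and eliminated by substitution. It is therefore assumed that $P$ has an interior. For a *level* $G>0$ define

$$Q(G)=\{p\in P:\ \Phi(p)-\Phi(p^*)\le G\}.$$

Let $I_v(G)$ be the range of $p_v$ over $Q(G)$, let $\delta_v(G)$ be its length, and put $M_v(G)=G/\delta_v(G)$. Let $\bar s_e(G)$ be the maximum of $s_e$ over $Q(G)$. By convexity:

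$$\delta_v,\ \bar s_e,\ M_v\ \text{are non-decreasing in }G,\qquad \bar s_e(G)/G\ \text{is non-increasing}. \tag{3}$$

A *$g$-box* is a box $B\supseteq Q(g)$ within the price bounds, given with numbers $y_v$ such that $\varphi_v(t)+y_vt$ varies by at most $2(n+1)g$ on $B_v$.

The notation $X\lesssim Y$ means $X\le n^cY$ for an absolute constant $c$, and $O(Y)$ denotes a term of modulus $\lesssim Y$. The algorithm uses $\Lambda=n^{c_0}$, where the integer $c_0$ is an absolute constant chosen large compared with all these exponents. The notation $X\ll Y$ means $X\lesssim Y/\Lambda$.

### Lemma 1

Let $\bar y\in\mathbb R^N$ and $0<\eta,\epsilon\le1/2$. A number of operations polynomial in $n$, $1/\eta$ and $\log(1/\epsilon)$ yields $p\in P$, a flow $x\ge0$ with $x\cdot s(p)=0$, and demands $y$ at $p$ such that, for all $v$,

$$|(Ax)_v-y_v|\le\eta\min\{|y_v|,\,|y_v-\bar y_v|\}+\epsilon|y_v| .$$

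Here $P$ need not have an interior, and loops of any gain are allowed.

*Proof*

Let $\varphi_v^\uparrow$ and $\varphi_v^\downarrow$ arise from $\varphi_v$ by replacing its negative, respectively positive, slopes by zero. For each ordered pair $v\ne i$, minimize $\varphi_v^\uparrow(p_v)+\varphi_i^\downarrow(p_i)$ over $P$.

This is done as follows. The greatest feasible $p_i$ is a concave piecewise linear function of $p_v$, evaluated by propagation from the greatest point of $P$. One-sided derivatives show on which side of a trial value the optimum lies. Parametric search therefore isolates an affine piece, on which single-resource operations locate an optimum $\hat p$. The one-sided slopes there give $\hat\sigma\in\partial\varphi_v^\uparrow(\hat p_v)$ and $-\hat d\in\partial\varphi_i^\downarrow(\hat p_i)$ with

$$\hat\sigma(p_v-\hat p_v)\ge\hat d(p_i-\hat p_i)\quad\text{for all }p\in P. \tag{4}$$

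Put $\eta'=\eta/4$ and $\epsilon'=\epsilon/8N$, and let $\Gamma$ consist of the integer powers of $1+\eta'$ in $[\epsilon',2N]$. Each node $v$ receives a list containing $0$, $\bar y_v$ and the sets $\bar y_v\pm\bar y_v\Gamma$. For each pair $(v,i)$, add $-\hat\sigma\Gamma$ to the list of $v$ and $\hat d\,\Gamma$ to that of $i$.

Round every demand function towards zero to its list, and solve the resulting linear program. This gives $p$ and a complementary flow $x$ whose net inflows are rounded demands. Among the optimal $p$, choose one minimizing $\sum_v\mathrm{dist}(p_v,Z_v)$, where $Z_v$ is the set of minimizers of $\varphi_v$ between its bounds.

If $(Ax)_v$ is not a true demand, it lies between zero and the true demands. Suppose that these are negative; the other case is symmetric under reversal of arcs and prices. Let $\sigma>0$ be the left derivative of $\varphi_v$ at $p_v$, and $\sigma'$ that of the rounded function. The discrepancy $\omega=\sigma-|(Ax)_v|$ is at most $\sigma-\sigma'$, and no listed value lies strictly between $-\sigma$ and $-\sigma'$.

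If a tight cycle of gain below one can be reached from $v$ along tight arcs, $\omega$ is sent there and absorbed. Otherwise, let $\lambda_i$ be the greatest reciprocal gain of a tight path from $v$ to $i$, with $\lambda_i=0$ if there is none and $\lambda_v=1$. For small $\tau>0$ the point $p^\tau=p-\tau\lambda$ is feasible. Whenever $\lambda_i>0$, it maximizes $p_i-\lambda_ip_v$ over $P$, since the path remains tight.

Let $d_i$ be the greatest true demand at $p_i^\tau$. Some $\lambda_id_i$ is positive, since otherwise $p^\tau$ would be optimal for the rounded problem with a smaller sum of distances. Choose $i$ maximizing $\lambda_id_i$; it may be taken fixed along a sequence $\tau\to0$. The optimality of $p$ gives $\sigma'\le N\lambda_id_i$. For the pair $(v,i)$,

$$p_i^\tau-\hat p_i\ge\lambda_i(p_v^\tau-\hat p_v). \tag{5}$$

Suppose first that $p_v>\hat p_v$. Then (4) and (5) give $0<d_i\le\hat d$ and $\lambda_i\hat d\le\hat\sigma$. Hence $\sigma'\le N\hat\sigma$ and $0<\hat\sigma\le\sigma$, and the list shows that $\omega\le\eta'\sigma$.

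Suppose next that $p_v\le\hat p_v$, so that $\sigma\le\hat\sigma$. Then (4) and (5) give $p_i\le\hat p_i$ and $\hat\sigma\le\lambda_i\hat d$. Either $\omega\le\eta'\sigma$ again, or $\sigma<2\epsilon'\hat\sigma$. In the latter event $\omega$ is sent to $i$ along the tight path. The amount delivered is at most $2\epsilon'\hat d$, and $\hat d$ is at most the greatest demand of $i$ at $p_i$.

After all transfers, let $y_v$ be the true demand nearest to $(Ax)_v$. The transfers contribute at most $\epsilon|y_v|/4$ to the error. A discrepancy left in place is at most $\eta'|y_v|$, which suffices if $|y_v-\bar y_v|\ge|y_v|/4$. Otherwise the listed values around $\bar y_v$ bound it by $\eta|y_v-\bar y_v|+\epsilon|y_v|/2$, q.e.d.

The second procedure converts a flow and a vector of demands into a box.

### Lemma 2

Let $x\ge0$, and let $y$ be demands at some price vector $\tau$. Define $\Delta=Ax-y$ and

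$$D_v(t)=\varphi_v(t)-\varphi_v(\tau_v)+y_v(t-\tau_v),$$
$$R(G)=\{p\in P:\ x_es_e(p)\le G,\ D_v(p_v)\le G\ \text{ for all } e,v\}.$$

Polynomially many operations yield either an optimal solution of $PR$, or a number $g>0$ and a $g$-box. In the second case, $g\lesssim G$ for every $G>0$ such that $p^*\in R(G)$ and $|\Delta_v|\ll M_v(G)$ for all $v$.

*Proof*

First a number $G_0\lesssim\min\{G:R(G)\ne\emptyset\}$ and a point $p\in R(G_0)$ are found. Initially, $p$ minimizes $x\cdot s$ over $P$ and $G_0=x\cdot s(p)$. The constraints on $D_i$ are then imposed for $i=1,\dots,N$ in turn.

Suppose that $D_i(p_i)>G_0$ and, say, $p_i<\tau_i$. For $G\ge G_0$ let $L(G)$ be the least $t\ge p_i$ with $D_i(t)\le G$; this is a convex function of $G$. Raise $p_i$ to $L(G)$ and propagate through the system $s_e\ge0$, $x_es_e\le G$. The level $G$ *passes* if this succeeds and the result satisfies $D_v\le G$ for $v\le i$.

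If some $p'$ meets all these constraints, the result lies between $p$ and $\max(p,p')$, and $G$ passes. Thus the passing levels form a half-line containing every $G\ge G_0$ with $R(G)\ne\emptyset$.

Apply parametric search to the end of this half-line. Each comparison involves an affine function of $G$ and $L(G)$. It changes sign at most twice, at points found by operations on $\varphi_i$. On the final interval, propagation either fails throughout or gives prices $k_0+k_1L(G)-k_2G$ with $k_1,k_2\ge0$.

The least $G$ at which such a price does not exceed the upper end of $\{D_v\le G\}$ is within a factor 3 of

$$\min\{G+D_v(t)+D_i(t'):\ t\ge k_0+k_1t'-k_2G,\ t'\ge p_i,\ G\ge0\}.$$

This minimum takes a constant number of operations: either $G=0$, or $G$ is eliminated and the variables separate. A passing level at most three times the least one is thus obtained, and $p$ and $G_0$ are updated.

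Next, let $R'(G)$ be the set of $p'\in P$ for which no $x_es_e$ and no $D_v$ exceeds its value at $p$ by more than $G$. Let $G_1$ be the greatest $G\ge0$ for which some $v$ and $p'\in R'(G)$ satisfy

$$|\Delta_v|\,|p_v'-p_v|\ge G/2N .$$

By convexity, these $G$ form an interval for each $v$ and each direction. Its end is found by propagation and parametric search, now with affine comparisons, followed by the determination of one sublevel set per node.

Put $g=\max(G_0,G_1)$. By (1), $\Phi(p')$ equals $E(p')+\Delta\cdot p'$ up to a constant, where $E(p')=x\cdot s(p')+\sum_vD_v(p_v')$. Let $p'\in Q(g)$. Since $p'\in R'(E(p'))$, either $E(p')\le G_1$ or

$$g\ge\Phi(p')-\Phi(p)\ge E(p')/2-nG_0 .$$

Hence the sets $\{D_v\le2(n+1)g\}$, cut at the price bounds, form a $g$-box. If $g=0$, the same argument gives $E(p^*)=E(p)=0$ and $\Delta\cdot(p^*-p)=0$, so $p$ is optimal.

Finally, let $G$ be as in the statement. Then $G_0\lesssim G$; put $G'=\max(G,G_0)$. For $p'\in R'(G')$ let $H=\max_v|p_v'-p_v^*|/\delta_v(G')$. If $H>1$, then (3) gives

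$$HG'\le\Phi(p')-\Phi(p^*)\le2nG'+O(HG'/\Lambda).$$

Thus $H\lesssim1$, in particular for $p'=p$. It follows that $|\Delta_v||p_v'-p_v|\ll G'$, and so $G_1<G'$, q.e.d.

## 3. The algorithm

The price bounds form a box of any sufficiently high level. The algorithm starts from this box and repeats the following steps.

### Step 1

Let the current box $B$ have level $2g$. Interpolate each $\varphi_v$ on $B_v$ by a piecewise linear function $\psi_v$ with error at most $g/4N$. For this it suffices to place breakpoints at equally spaced values of $\varphi_v(t)+y_vt$.

Minimize $\sum\psi_v$ over $P\cap B$, obtaining $\tilde p$ and multipliers $\tilde x\ge0$ for the arcs. Put $\tilde y=A\tilde x$, and let $\tilde B_v$ be the part of $B_v$ on which $\psi_v(t)+\tilde y_vt$ is within $2g$ of its minimum. By duality, the set

$$\tilde R=\{p\in P\cap\tilde B:\ \tilde x_es_e(p)\le2g\ \text{ for all }e\}$$

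lies between $Q(g)$ and $Q((2n+1)g)$. Hence $\tilde B$ is a $g$-box. Calculate the width $\tilde\delta_v$ of $\tilde R$ in each coordinate and the maximum $\tilde s_e$ of each slack over $\tilde R$.

### Step 2

For $e=(u,v)$ put $\tilde\rho_e=\tilde s_e/\max(\tilde\delta_u,\gamma_e\tilde\delta_v)$. Choose $\theta=\Lambda^{-1-5i}$, with $0\le i\le m$, such that no $\tilde\rho_e$ lies in $(\zeta,\theta]$, where $\zeta=\Lambda^{-5}\theta$.

An arc is *rigid* if $\tilde\rho_e\le\zeta$. The connected components formed by the rigid arcs, single nodes included, are the *clusters*. In each cluster $S$ choose a root $r$ and a spanning tree of rigid arcs of minimum total $\tilde\rho$. Change the units and origins of the prices so that the tree arcs have gain 1 and cost 0.

Let $P_S$ and $A_S$ be the polyhedron and the matrix of the rigid arcs of $S$. Let $A'$ be the matrix of all non-rigid arcs.

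### Step 3

For each cluster put $w=A_S\tilde x$, $\mu=\Lambda^{-2}g/\tilde\delta_r$, and

$$W(t)=\min\Big\{\sum_{v\in S}w_v(t-p_v):\ p\in P_S,\ p_r=t\Big\}.$$

This function is convex; outside its domain its slopes are counted as infinite. Let $\hat W$ be the finite convex function whose slopes are those of $W$, rounded towards zero to multiples of $\mu$ and truncated at $\pm\Lambda^3\mu$. Its breakpoints are found by $2\Lambda^3$ linear programs.

Give all nodes of $S$ a common price $t_S$, and consider the minimization of

$$\hat\Phi(t)=\sum_S\Big[\hat W_S(t_S)+\sum_{v\in S}\varphi_v(t_S)\Big]$$

subject to $s_e(t)\ge0$ for the non-rigid arcs. Apply Lemma 1 to this problem with $\eta=\Lambda^{-2}$, $\epsilon=\theta/\Lambda$ and $\bar y_S=\sum_{v\in S}\tilde y_v$. The result consists of prices $t$, a flow $z$ and demands

$$Y_S=\sum_{v\in S}y_v-\xi_S,\qquad -y_v\in\partial\varphi_v(t_S),\quad \xi_S\in\partial\hat W_S(t_S).$$

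### Step 4

Put $\bar w=y-A'z$. In each cluster choose a flow $x_S\ge0$ on the rigid arcs that minimizes

$$x_S\cdot s(\tilde p)+\Lambda\tilde\delta_r\|A_Sx_S-\bar w\|_1 .$$

### Step 5

Apply Lemma 2 to the demands $y$ and the flow formed by $z$ and the $x_S$. Terminate if an optimal solution is returned. Otherwise retain the new box or $\tilde B$, whichever has the lower level, and go to Step 1.

Every iteration at least halves the level. The rest of this section shows that it usually achieves much more. For an arc $e=(u,v)$ and a level $G$ define

$$\delta_e=\max(\delta_u,\gamma_e\delta_v),\qquad \rho_e=\frac{\bar s_e}{\delta_e},\qquad a_e=\frac{s_e^*}{\delta_e},\qquad b_e=\frac{G}{x_e^*\delta_e},$$

where $b_e=\infty$ if $x_e^*=0$. The functions $a_e$ and $b_e$ are monotone in $G$ by (3), whereas $\rho_e$ need not be. Moreover,

$$a_e\le\rho_e\le b_e,\qquad|\delta_u-\gamma_e\delta_v|\le\rho_e\delta_e, \tag{7}$$

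and $\rho_e\ge1/2$ for loops.

For a cycle $C$, whose arcs may be traversed in either direction, let $\epsilon_C$ be the modulus of the logarithm of its gain. The *weight* of $C$ is the maximum of $\epsilon_C$, the $a_e$ of its forward arcs and the $b_e$ of its backward arcs. An arc followed by its own reversal counts as a cycle.

### Lemma 3

Let $\lambda\ll1$ and fix a level $G$.

(i) If a cycle has weight at most $\lambda$, then $\rho_e\lesssim\lambda$ for all its arcs.

(ii) If $\rho_e\le\lambda$, then $e$ lies on a cycle of weight $\lesssim\lambda$.

*Proof*

(i) Rescale the prices so that all gains on the cycle but one equal 1. Let $\bar\delta$ be the greatest $\delta_v$ on the cycle. For $p\in Q(G)$ and $d=p-p^*$, every step from $u$ to $v$ satisfies $d_u-d_v\ge-O(\lambda\bar\delta)$. These differences sum to zero, so each is $O(\lambda\bar\delta)$. Hence all $\delta_v$ on the cycle exceed $\bar\delta/2$, and $s_e(p)\lesssim\lambda\delta_e$.

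(ii) Let $p^0$ and $p^1$ be the componentwise minimum and maximum of $Q(G)$. Since $\Phi(\max(p,p'))+\Phi(\min(p,p'))=\Phi(p)+\Phi(p')$, both belong to $Q(NG)$. Let $p$ be their midpoint, and let $\lambda'$ be a sufficiently large polynomial multiple of $\lambda$.

Call an arc $f$ *short* in the forward direction if $s_f(p)\le\lambda'\delta_f$, and in the backward direction if $b_f\le\lambda'$. The arc $e=(u,v)$ is short forwards. Let $Z$ be the set of nodes that can be reached from $v$ by short steps.

Suppose that $u\notin Z$, and lower $p_i$ by $\lambda'\delta_i$ for every $i\in Z$.

- Arcs leaving $Z$ remain feasible, since they are not short.
- The slack of an arc inside $Z$ remains between its values at $p^0$ and $p^1$.
- An arc entering $Z$ has $b_f>\lambda'$, so its term in (2) grows by at most $G$.
- Every price remains in $I_i(G)$.

The new point therefore has level $\lesssim G$, with an exponent independent of $\lambda'$. Its slack on $e$ is at least $\lambda'\delta_e/2$, which contradicts (3). Thus $e$ lies on a cycle of short steps.

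The arcs of this cycle have slacks $O(\lambda'\delta_f)$ at both $p^0$ and $p^1$. As $p^1-p^0=\delta$, this gives $\epsilon_C\lesssim\lambda'$. With $\pi_i=(p_i^*-p_i^0)/\delta_i$, it also gives $a_f=\pi_i-\pi_{i'}+O(\lambda')$ for $f=(i,i')$. Backward arcs have $a_f=0$. Summation around the cycle shows that $a_f\lesssim\lambda'$ for the forward arcs, q.e.d.

Put $\Omega=\Lambda^{5m+7}$. A power of two is *marked* if it is within a factor $\Omega$ of 1 or of some $\epsilon_C>0$. For each marked $\lambda$, the sets $\{G:a_e(G)\le\lambda\}$ and $\{G:b_e(G)\le\lambda\}$ have at most one end point in $(0,\infty)$. These end points are the *critical levels*.

There are only polynomially many critical levels, by an argument due to Goemans (see Radzik 1992). Suppose that $l$ positive numbers $\epsilon_C$ are each at most half the preceding one. Their $2^l$ subset sums are distinct. Each is a combination of the $\log\gamma_e$ with integer coefficients in $[-l,l]$, so $2^l\le(2l+1)^m$, and $l$ is polynomially bounded.

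An interval $[G,g]$ is *quiet* if it contains no critical level, or if $G=g$. Until the end of Lemma 5, let $g$ be the level of Step 1 and let $[G,g]$ be quiet.

For a cluster $S$ write $\delta=\delta_r(G)$, $M=M_r(G)$ and $M_0=M_r(g)\ge M$. In the analysis, the prices of $S$ are translated so that $p_r^*=0$. Define

$$w^*=A_Sx^*,\qquad\kappa=\sum_{v\in S}w_v^*,\qquad X(p)=\sum_{e\ \text{rigid in}\ S}x_e^*s_e(p),$$
$$W^*(t)=\min\{X(p):\ p\in P_S,\ p_r=t\}.$$

The following properties (A)–(E) hold.

**(A)** Throughout $[G,g]$, rigid arcs have $\rho_e\lesssim\zeta$ and non-rigid arcs have $\rho_e\gtrsim\theta$. Indeed, $\tilde\rho_e$ approximates $\rho_e(g)$ within a polynomial factor. Lemma 3(ii), quietness and Lemma 3(i) transfer an upper bound on $\rho_e$ of either order between any two levels.

By (7), all $\delta_v$ in $S$ are within a factor 2 of $\delta_r$. Rigid arcs have $\gamma_e=1+O(\zeta)$, and $p_v^*=O(\zeta\delta)$ for $v\in S$.

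**(B)** Every $p\in P_S$ satisfies

$$|p_v-p_r|\lesssim\zeta\big(\delta+|p_r|+X(p)/M_0\big)\quad\text{for }v\in S.$$

To see this, apply Lemma 3(ii) at level $g$ to each rigid arc. By Lemma 3(i) the resulting cycles consist of rigid arcs, and they connect $S$ strongly. Their forward arcs have $s_f^*\lesssim\zeta\delta$. Their backward arcs have $s_f(p)\le X(p)/x_f^*\lesssim\zeta X(p)/M_0$. Add the inequalities for $p-p^*$ along paths from $r$ to $v$ and back.

**(C)** $|\kappa|\lesssim M$. Here $\kappa=\sum(\gamma_e-1)x_e^*$, taken over the rigid arcs outside the tree. Let $C$ be the fundamental cycle of such an arc. The choice of the tree and (7) give $\epsilon_C\lesssim\rho_e(g)\le b_e(g)$. By quietness $\epsilon_C\lesssim b_e(G)$, that is, $|\gamma_e-1|x_e^*\lesssim M$.

**(D)** Both $\varphi_v(t)+\tilde y_vt$ and $\varphi_v(t)+y_v^*t$ vary by $O(g)$ on $I_v(g)$. Hence $|\tilde y_v-y_v^*|\lesssim M_0$ for $v\in S$. For non-rigid arcs, (A) gives $|A_{ve}|x_e^*\lesssim M/\theta$ and $|A_{ve}|\tilde x_e\lesssim M_0/\theta$. Thus $\|w-w^*\|_1\lesssim M_0/\theta$, and (1) and (B) yield

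$$W(t)=\text{const}+\kappa t+W^*(t)+O\big(\Lambda^{-5}[W^*(t)+M_0(\delta+|t|)]\big). \tag{8}$$

**(E)** The cluster is of *type 1* if $M\ge\Lambda\mu$; then $M_0\lesssim\Lambda M$. Otherwise it is of *type 2*, and $M\ll M_0$.

In a cluster of type 2, every finite $b_f$ of a rigid arc falls by more than a factor 4 between $g$ and $G$, without crossing a marked value. Let $\varepsilon$ be 1 or any $\epsilon_C>0$. It follows that

$$\varepsilon x_f^*\lesssim M/\Omega\quad\text{or}\quad\varepsilon x_f^*\gtrsim\Omega M_0. \tag{9}$$

In view of (C), this gives $|\kappa|\lesssim M/\Omega$.

In type 2, non-rigid arcs also satisfy $|A_{ve}|x_e^*\le8M_v(G)$ for $v\in S$. Otherwise $\theta\lesssim b_e(G)\le1/8$, and quietness would give $b_e(g)\le2b_e(G)$. By (7), this would imply $M_0\lesssim M$.

By duality, $W^*(t)$ is the maximum of $\xi t-s^*\cdot z'$ over the flows $z'\ge-x^*$ on the rigid arcs that have net inflow $\xi$ at $r$ and zero elsewhere. Such a flow decomposes into lassos ending at $r$ and circulations, the latter having non-negative cost.

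The *capacity* of a lasso is the greatest $|\xi|$ that it can carry, and its *rate* is $s^*\cdot z'/|\xi|$. Up to a constant factor, a finite capacity is one of the numbers in (9). Let $T^+$ and $T^-$ be the least rates of lassos of the larger kind with $\xi>0$ and $\xi<0$, respectively, or $\infty$ if there is none. With $T=[-T^-,T^+]$, a cluster of type 2 therefore satisfies

$$W^*(t)\lesssim|t|M/\Omega\ \text{ on }T,\qquad W^*(t)\gtrsim\Omega M_0\,\mathrm{dist}(t,T)\ \text{ for all }t. \tag{10}$$

A point $p^\circ\in Q(G)$ is *central* if $s_e(p^\circ)\ge\bar s_e(G)/4n$ for all $e$, and each $p_v^\circ$ is at least $\delta_v/4n$ from both ends of $I_v(G)$. The average of $2N+m$ points attaining the extreme prices and slacks is central. So is its midpoint with any point of $Q(G)$.

In the next lemma, $H_0$ is a fixed power of $n$, chosen before $\Lambda$.

### Lemma 4

Let $t^\circ=p_r^\circ$ for a central point $p^\circ$.

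(i) Within distance $\delta/8n$ of $t^\circ$, the slopes of $\hat W$ are $O(M)$.

(ii) Let $|t'-t^\circ|\le H_0\delta$ and $\hat W(t')-\hat W(t^\circ)\lesssim H_0G$, and put $t''=(t'+t^\circ)/2$. Then

$$W^*(t'')-W^*(t^\circ)+\kappa(t''-t^\circ)\le\tfrac12[\hat W(t')-\hat W(t^\circ)]+O(G),$$

where the last term does not depend on $H_0$.

(iii) If $|t|\lesssim\delta$, $\xi\in\partial\hat W(t)$ and $|\xi|\lesssim M$, then $(\xi-\kappa)u-W^*(u)\lesssim G$ for all $|u|\le\Lambda\delta$.

*Proof*

(i) On $I_r(G)$ one has $0\le W^*\le G$. By (C) and (8), the slopes of $W$ near $t^\circ$ are $O(M+\Lambda^{-5}M_0)$. The second term is $\ll\mu$, so rounding towards zero leaves $O(M)$.

In type 2, (10) places this neighbourhood inside $T$. The slopes of $W$ at $t^\circ$ are then $\ll\mu$, and $\hat W$ has slope zero there.

(ii) If $|t'-t^\circ|\le\delta/8n$, both sides are $O(G)$. Otherwise let, say, $t'>t^\circ$, and put $t'''=(t'+t'')/2$. By (i), the hypothesis and convexity, the slopes of $\hat W$ on $[t^\circ,t''']$ are $O(H_0M)$. They are therefore not truncated, and they differ from those of $W$ by at most $\mu$.

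In type 1, $W-\hat W$ varies on this interval by at most $\mu H_0\delta\ll G$. The error term in (8) is also $\ll G$ there. The claim follows from the convexity of $\hat W$.

In type 2, $t''\le T^+$. Otherwise (10) would give $W^*(t''')\gtrsim\Omega M_0\delta$, contradicting (8) and the bound on the slopes. The left side of the claim is then $\ll G$, while $\hat W(t')\ge\hat W(t^\circ)$.

(iii) In type 1 there is a $\xi'\in\partial W(t)$ with $|\xi'-\xi|\le\mu\le M/\Lambda$. Insert (8) in the inequality $W(u)\ge W(t)+\xi'(u-t)$ and use $W^*(t)\ge0$. This gives

$$\big(1+O(\Lambda^{-5})\big)W^*(u)\ge(\xi-\kappa)u-O(G),$$

and the claim follows, since $|(\xi-\kappa)u|\lesssim\Lambda G$.

In type 2, $|\kappa u|\ll G$, which settles the case $\xi=0$. Let, say, $\xi>0$. Then $W$ has a slope of at least $\mu$ at $t$. By (8) and (10), this is impossible if $T^+\ge|t|+\delta$. Hence $T^+\lesssim\delta$, and (10) gives $W^*(u)\ge\xi(u-T^+)\ge\xi u-O(G)$, q.e.d.

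### Lemma 5

The problem of Step 3 is feasible, and Step 5 returns an optimal solution or a box of level $\lesssim\Omega G$.

*Proof*

*Comparison with a central point.* Let $p^\circ$ be central, and give each cluster the price $t^\circ_S$ of its root. By (B), this moves each price by $O(\zeta\delta)$. By (A), the slack of each non-rigid arc changes by less than half. Hence $t^\circ$ is feasible in Step 3, and $s_e(t^\circ)\gtrsim\bar s_e(G)$. Since $[g,g]$ is quiet, feasibility holds in every iteration.

Let $Y^\circ$ be demands of $\hat\Phi$ at $t^\circ$, and let a subscript $S$ on a net inflow denote summation over $S$. The slopes of $D_v^*$ near $p_v^\circ$ are $O(M)$. Together with (C) and Lemma 4(i), this gives

$$Y_S^\circ=(A'x^*)_S+O(M).$$

Thus $|Y_S^\circ|\lesssim M/\theta$ in general, and $|Y_S^\circ|\lesssim M$ in type 2. In type 1, (D) gives $|Y_S^\circ-\bar y_S|\lesssim\Lambda M$. For both types, Lemma 1 therefore yields

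$$|(A'z)_S-Y_S|\ll|Y_S-Y_S^\circ|+M. \tag{11}$$

Put $H=\max\{1,\ \max_S|t_S-t_S^\circ|/\delta\}$, each cluster being measured by its own $\delta$. By (1), with $x^*$ restricted to the non-rigid arcs,

$$Y^\circ\cdot(t-t^\circ)=x^*\cdot[s(t^\circ)-s(t)]+O(HG)\lesssim HG. \tag{12}$$

Since $z\cdot s(t)=0$, one also has $z\cdot s(t^\circ)=(A'z)\cdot(t-t^\circ)$. Demands are non-increasing in price, so (11) and (12) give

$$z\cdot s(t^\circ)+\sum_S|Y_S-Y_S^\circ|\,|t_S-t_S^\circ|\lesssim HG. \tag{13}$$

Consequently

$$\hat\Phi(t)-\hat\Phi(t^\circ)\le-Y\cdot(t-t^\circ)\le(A'z-Y)\cdot(t-t^\circ)\ll HG. \tag{14}$$

*The bound $H\le H_0$.* Suppose that $H>H_0$, and put $t'=t^\circ+(H_0/H)(t-t^\circ)$. Convexity and (14) give $\hat\Phi(t')-\hat\Phi(t^\circ)\le G$. By (12), every summand of $\hat\Phi$ exceeds its tangent at $t^\circ$ by $O(H_0G)$ at $t'$. Hence Lemma 4(ii) applies to every cluster.

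If each $\hat W$ in $\hat\Phi$ is replaced by $W^*(t)+\kappa t$, the result is, up to a constant,

$$\Phi^\circ(t)=\sum_S\Big[W_S^*(t_S)+\sum_{v\in S}D_v^*(t_S)\Big]+\sum_{e\ \text{non-rigid}}x_e^*s_e(t).$$

Since $\Phi^\circ(t^\circ)\lesssim G$, Lemma 4(ii) gives $\Phi^\circ(t'')\lesssim G$ at the midpoint $t''$ of $t^\circ$ and $t'$.

In each cluster choose prices $p'$ attaining $W^*(t_S'')$, and write $p'_v=t_S''+o_v$. By (B), $|o_v|\lesssim\zeta H_0\delta\ll\theta\delta$. Consider

$$p''=\tfrac12(p'+p^\circ)=\tfrac12t''+\tfrac12(p^\circ+o).$$

The first expression shows that $p''$ satisfies the rigid arcs, with $X(p'')\lesssim G$. The vector $p^\circ+o$ remains in the intervals $I_v(G)$, and its non-rigid slacks are within a factor 2 of those of $p^\circ$. The second expression therefore shows that $p''$ satisfies the non-rigid arcs, and that the remaining terms of (2) are $O(G)$.

Thus $p''$ has level $\lesssim G$, with an exponent independent of $H_0$. But in some cluster $|p_r''-p_r^\circ|=H_0\delta/4$. For $H_0$ a sufficiently high power of $n$, this contradicts (3). Hence $H\lesssim1$.

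*The demands.* For each cluster there are two central points whose root prices differ by at least $\delta/4$. One of them has $|t_S-t_S^\circ|\ge\delta/8$, and for it (13) gives $|Y_S-Y_S^\circ|\lesssim M$. All summands of $Y_S$ move in the same direction with the price, so

$$|y_v-y_v^*|\lesssim M,\qquad|\xi_S|\lesssim M,\qquad|t_S-p_v^*|\lesssim\delta\qquad(v\in S). \tag{15}$$

Equation (13) also gives $z_e\bar s_e(G)\lesssim G$. Together with (11), this yields

$$z\cdot s^*\lesssim G,\qquad\sum_{v\in S}|\bar w_v-w_v^*|\lesssim M/\theta,\qquad\sum_{v\in S}\bar w_v=\xi_S+O(M/\Lambda). \tag{16}$$

*The flow of Step 4.* For a fixed cluster, duality gives

$$\min_{x\ge0}\big\{s^*\cdot x+\Lambda\delta\|A_Sx-\bar w\|_1\big\}=\max\big\{\bar w\cdot(p-p^*):\ p\in P_S,\ \|p-p^*\|_\infty\le\Lambda\delta\big\}.$$

By (1), (B) and (16), the maximand is

$$(\xi_S-\kappa)p_r-\big(1+O(\Lambda^{-5})\big)X(p)+O(G).$$

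This is $\lesssim G$ by Lemma 4(iii). Some flow therefore has $s^*\cdot x\lesssim G$ and imbalance $\ll M$.

Up to a constant, the objective of Step 4 equals

$$s^*\cdot x-(\tilde p-p^*)\cdot(A_Sx-\bar w)+\Lambda\tilde\delta_r\|A_Sx-\bar w\|_1,$$

and $\|\tilde p-p^*\|_\infty\lesssim\tilde\delta_r$ on $S$. Comparison with the flow just found gives

$$\|A_Sx_S-\bar w\|_1\ll M. \tag{17}$$

To bound the cost of $x_S$, decompose its difference from $x^*$ on the rigid arcs of $S$. By (16) and (17), the net inflows of the pieces have total modulus $\lesssim M/\theta$. Any piece can be removed without violating $x_S\ge0$. Costs below refer to $s^*$, which vanishes on backward arcs.

- A circulation has zero cost, by the optimality of $x_S$.
- A path costs $O(\zeta\delta)$ per unit of net inflow, by (A).
- A lasso has rate $\lesssim\Lambda\tilde\delta_r$, by optimality. Each forward arc of its cycle $C$ then has $a_f(g)\lesssim\Lambda\epsilon_C$. Quietness gives the same bound at level $G$, so the rate is $\lesssim\Lambda\delta$.

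Hence $x_S\cdot s^*\lesssim\Lambda G/\theta$.

Finally, (15) gives $D_v(p_v^*)\le|y_v-y_v^*|\,|t_S-p_v^*|\lesssim G$. Thus $p^*\in R(G')$ for some $G'$ with $G\le G'\lesssim\Lambda G/\theta\le\Omega G$. By (17) and (3), $|\Delta_v|\ll M_v(G')$ for all $v$. Lemma 2 completes the proof, q.e.d.

### Theorem 1

For finite convex functions $\varphi_v$ that admit the single-resource operations, and a non-empty polyhedron $P$ with finite price bounds, the algorithm finds an exact optimal solution of $PR$. The number of operations is bounded by a polynomial in $n$.

*Proof*

An iteration uses polynomially many operations, since $\Lambda$ and $\log(1/\theta)$ are polynomially bounded. By Lemma 2 and Step 1, every box is valid and any solution returned is optimal.

Suppose that the level $g$ of Step 1 is not critical, and let $G_c$ be the next critical level below it. Lemma 5 applies to every $G\in(G_c,g]$, so the new level is $\lesssim\Omega G_c$. As $\log\Omega$ is polynomially bounded, polynomially many further halvings bring the level below $G_c$.

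There are polynomially many critical levels. Below the last of them, Lemma 5 applies to arbitrarily small $G$. Step 5 cannot then return a box of positive level, and so it returns an optimal solution, q.e.d.

## 4. Application to the resource allocation problem

Resources and activities for which all $\alpha_{jk}$ vanish are discarded. Lagrangian duality gives

$$\bar v(q)=\min\Big\{\sum_jh_jp_j+\sum_k\varphi_k(p_k)-q\beta_0:\ \ p_j\ge0,\ \ p_j+q\beta_{jk}\ge\alpha_{jk}p_k\Big\}. \tag{18}$$

If $\xi_k$ are the activity levels of an optimal allocation, then

$$p_k=r_k'(\xi_k),\qquad p_j=\max\{0,\ \max_k(\alpha_{jk}p_k-q\beta_{jk})\} \tag{19}$$

are optimal prices. The bounds $0\le p_k\le r_k'(0)$ and $p_j\le\max_k\alpha_{jk}r_k'(0)$ may therefore be added.

Problem (18) is then of the form $PR$, with an arc of gain $\alpha_{jk}$ and cost $q\beta_{jk}$ for each $\alpha_{jk}>0$. Given optimal prices, the Kuhn–Tucker conditions for the allocation form a linear system with two non-zero entries per column. Theorem 1 thus implies the following.

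### Theorem 2

Under the assumptions of §1, for every $q\ge0$, an exact optimal solution of $RA(q)$ is found by a number of operations polynomial in $J$ and $K$. In particular, $\bar z$ can be compared exactly with any given $q\ge0$ within this bound.

When the costs depend on the resource only, the iteration on $q$ can be avoided.

### Theorem 3

If, in addition, $\beta_{jk}=\beta_j$ for all $j$ and $k$, an exact optimal solution of $RA$ is found by a number of operations polynomial in $J$ and $K$.

*Proof*

Take $p_j+q\beta_j$ as the new price of resource $j$. Regard $q$ as the price $p_0$ of an extra node, with

$$\varphi_0(p_0)=-\Big(\beta_0+\sum_j\beta_jh_j\Big)p_0 .$$

The constraints of (18) become $p_j\ge\alpha_{jk}p_k$ and $p_j\ge\beta_jp_0$, and its objective becomes $\Phi$.

Let $q_1>0$ be the ratio of any allocation with positive return, and let $q_2=\sum_kr_k(Y_k)/\beta_0$. Then $q_1\le\bar z\le q_2$. By (19) and $r_k'(Y_k)>0$, a number $L$ can be calculated such that some optimal prices for $q=\bar z$ satisfy $p_0/L\le p_v\le Lp_0$. Add these constraints.

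All constraints are homogeneous and define a cone $\mathcal C$. Put $V(q)=\min\{\Phi(p):p\in\mathcal C,\ p_0=q\}$. The relations $V\ge\bar v$ and $V(\bar z)=0$ will be maintained while the cone is reduced.

By Theorem 1, minimize $\sum_{v\ne0}\varphi_v(p_v)$ over the points of $\mathcal C$ with $q_1\le p_0\le q_2$. With the other prices fixed, let $[q',q'']$ be the feasible range of $p_0$. For each $q$ in this range, these prices attain $V(q)$. Compare $\bar z$ with $q'$ and $q''$ by Theorem 2.

Suppose that $\bar z>q''$. Take $p_0=q''$; some constraint $p_i\ge\gamma p_0$ is then tight. Put $\lambda=\bar z/q''>1$, and let $\bar p$ attain $V(\bar z)$. All prices are positive, and $\varphi_v'(\lambda t)\ge\varphi_v'(t)$ for $t>0$. Integration in each coordinate gives

$$\Phi(\bar p)-\Phi(\min(\bar p,\lambda p))\ \ge\ \lambda\big[\Phi(\max(p,\bar p/\lambda))-\Phi(p)\big]\ \ge\ 0 .$$

Thus $\min(\bar p,\lambda p)$ also attains $V(\bar z)$, and it satisfies $p_i=\gamma p_0$. Substitute this equation, merging node $i$ with node 0, and repeat. The case $\bar z<q'$ is symmetric.

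After at most $J+K$ substitutions, $\bar z\in[q',q'']$. On this interval, $V$ is the merged function of node 0 plus a constant. Since $V\ge\bar v>0$ below $\bar z$, the number $\bar z$ is the least point of the interval at which $V\le0$. One single-resource operation finds it, and Theorem 2 with $q=\bar z$ gives the allocation, q.e.d.

## 5. Concluding remarks

Theorem 1 is not restricted to bipartite networks, and it requires neither differentiability nor strict convexity. Models with several periods and a separate supply in each period are covered by treating every pair of a resource and a period as one resource.

The bounds count exact real operations. No claim is made about the lengths of the numbers that occur, and the degree of the polynomial is far too high for practical use.

For costs that depend on both the resource and the activity, Theorem 2 makes every step of Dinkelbach's algorithm, or of bisection on $q$, exact and polynomial. It does not bound the number of such steps needed to reach $\bar z$ exactly. Whether Theorem 3 extends to these costs is left open.
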